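# The Exact Sample Complexity of Vanilla SGD with Momentum under Heavy-Tailed Noise: All Hölder Exponents, All Tail Indices, All Schedules

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic gradient descent (SGD) with momentum, without clipping or normalization, on nonconvex functions with $\nu$-Hölder gradients when the noise has only a bounded $p$-th moment. Yamada, Sato and Iiduka proved the bound $O(1/(\eta T)+\eta^{\nu})$ on the expected squared gradient norm, provided that $\nu+1\le p$. We replace the exponent $\nu$ by the harmonic mean of $\nu$ and $p-1$, which gives a faster rate whenever $\nu+1<p$. We also prove convergence in the whole excluded range $\nu+1>p$. We then show that no deterministic schedule of learning rates, momentum parameters and batch sizes does better, even at its best iterate. This determines the sample complexity of the method for every pair $(\nu,p)$. The condition $\nu+1\le p$ turns out to be exactly the condition under which the vanilla method is optimal among zero-respecting first-order methods.

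## 1 Introduction

Our goal is to find an approximate stationary point of
$$\min_{x\in\mathbb R^d} f(x),$$
where $f$ is differentiable, bounded below and possibly nonconvex. Its gradient is Hölder continuous with exponent $\nu\in(0,1]$. It is observed through unbiased estimates whose error has a bounded $p$-th moment for some $p\in(1,2]$.

For $p<2$, the usual remedies are clipping [Zhang et al., 2020] and normalization [Hübler et al., 2025; Liu and Zhou, 2025]. Both attain the optimal rate when $\nu=1$. Liu [2025] treated Hölder gradients through an online-to-nonconvex conversion.

A recent line of work asks what the unmodified methods achieve. Fatkhullin et al. [2026] analyzed SGD for $\nu=p-1$ and for $\nu=1$. They gave matching lower bounds for polynomial and for nonincreasing learning rates, respectively. Liu [2026] analyzed SGD with and without momentum for $\nu=1$. Yamada et al. [2026, Theorem 3.6] proved that SGD with momentum satisfies
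$$\min_{t\le T}\mathbb E\|\nabla f(x_t)\|^2=O\Big(\frac1{\eta T}+\eta^\nu\Big)\qquad\text{if }\nu+1\le p. \tag{1}$$
The same restriction appears in the later analysis of Adam by Oowada and Iiduka [2026]. These results leave open whether (1) is sharp, what happens for $p-1<\nu<1$, and whether scheduling the momentum or the batch size can replace gradient control.

**Table 1.** Rates for the gradient norm at a fixed batch size, without clipping or normalization. Here $h:=2\nu(p-1)/(\nu+p-1)$.

| Reference | Smoothness | Momentum | Rate | Scope of the matching lower bound |
|---|---|---|---|---|
| Fatkhullin et al. [2026] | $\nu=p-1$, bounded gradient | no | $T^{-\frac{p-1}{2p}}$ | SGD, polynomial $\eta_t$ |
| Fatkhullin et al. [2026] | $\nu=1$ | no | $T^{-\frac{p-1}{2p}}$ | SGD, nonincreasing $\eta_t$ |
| Liu [2026] | $\nu=1$ | yes | $T^{-\frac{p-1}{2p}}$ | none |
| Yamada et al. [2026] | $\nu+1\le p$ | yes | $T^{-\frac{\nu}{2\nu+2}}$ | none |
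| **Theorems 3.1, 3.2** | $\nu+1\le p$ | yes | $T^{-\frac{h}{2h+2}}$ | all schedules $(\eta_t,\beta_t,b_t)$ |
| **Theorems 3.1, 3.2** | $\nu+1>p$ | yes | $T^{-\frac{p-1}{2p}}$ | all schedules $(\eta_t,\beta_t,b_t)$ |

We answer all three questions.

1. **A sharper upper bound, with no restriction on $(\nu,p)$** (Theorem 3.1). Under the assumptions of (1), and in the same criterion, $\eta^\nu$ improves to $\eta^h$. For $\nu=1/2$ and $p=2$, the sample complexity at a fixed batch size drops from $\varepsilon^{-6}$ to $\varepsilon^{-5}$. For every $\nu>p-1$, the expected gradient norm decays as $T^{-(p-1)/(2p)}$.
2. **A matching lower bound for every schedule** (Theorem 3.2). The learning rates, momentum parameters and batch sizes may be arbitrary deterministic sequences. The bound holds for all iterates simultaneously. To our knowledge, it is new for momentum methods with $p<2$ even when $\nu=1$.
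3. **The threshold for optimality** (Corollary 3.1). Under noise, vanilla SGD with momentum has the optimal order of complexity if and only if $\nu+1\le p$.

## 2 Preliminaries

**Notation.** The norm $\|\cdot\|$ is Euclidean. We fix $\Delta>0$ with $f(x_1)-\inf f\le\Delta$ and write
$$r:=\nu+1,\qquad q:=\frac p{p-1},\qquad \theta:=\frac{q\nu}{r},\qquad \kappa:=\min\Big\{1,\frac pr\Big\}\in\Big(\frac12,1\Big].$$
Note that $\theta\le1$ if and only if $\nu+1\le p$. The letters $c$ and $C$ denote positive constants that depend only on $(\nu,p)$ and may change from line to line. The stochastic gradient at $x$ is $\mathsf G_\xi(x)$, and the samples $\xi_{t,l}$ are i.i.d.

> **Algorithm 1 (Vanilla SGD with momentum).** Take $x_1\in\mathbb R^d$ and $m_0=0$. For $t=1,\dots,T$, set
> $$g_t=\frac1{b_t}\sum_{l=1}^{b_t}\mathsf G_{\xi_{t,l}}(x_t),\qquad m_t=\beta_tm_{t-1}+(1-\beta_t)g_t,\qquad x_{t+1}=x_t-\eta_tm_t .$$

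A *schedule* is a deterministic sequence $(\eta_t,\beta_t,b_t)_{t\le T}$ with $\eta_t>0$, $\beta_t\in[0,1)$ and integer $b_t\ge1$. It uses $N:=\sum_tb_t$ samples. Our assumptions are those of Yamada et al. [2026], with no finite-sum structure imposed.

**Assumption 2.1.** For all $x,y$, we have $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|^\nu$.

**Assumption 2.2.** For all $x$, we have $\mathbb E\,\mathsf G_\xi(x)=\nabla f(x)$ and $\mathbb E\|\mathsf G_\xi(x)-\nabla f(x)\|^p\le\sigma^p$.

We call $(f,\mathsf G,x_1)$ an *instance with parameters* $(L,\Delta,\sigma)$. For an accuracy $\varepsilon>0$, define
$$K:=\frac{\Delta L^{1/\nu}}{\varepsilon^{r/\nu}},\qquad B:=\Big(\frac\sigma\varepsilon\Big)^{q}.$$
Up to constants, $K$ is the iteration bound of exact gradient descent, and $B$ samples estimate one gradient to accuracy $\varepsilon$.

We measure convergence by
$$\mathcal R_T:=\bigg(\mathbb E\Big[\Big(\frac1T\sum_{t=1}^T\|\nabla f(x_t)\|^2\Big)^{\kappa}\Big]\bigg)^{1/\kappa}.$$
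If $\nu+1\le p$, this equals $\frac1T\sum_t\mathbb E\|\nabla f(x_t)\|^2$ and so bounds the left side of (1). Outside that range, the expected squared gradient norm can be infinite [Zhang et al., 2020], so we use a fractional moment, as Liu [2026] did for $\nu=1$. In all cases, $\frac1T\sum_t\mathbb E\|\nabla f(x_t)\|\le\sqrt{\mathcal R_T}$.

### 2.1 Tools for heavy-tailed analysis

We need three standard facts, which are verified in Appendix A.

**Lemma 2.1.** Under Assumption 2.1,
$$|f(y)-f(x)-\langle\nabla f(x),y-x\rangle|\le\frac Lr\|y-x\|^r.$$
If also $f\ge0$, then $\|\nabla f(x)\|^{r/\nu}\le\frac r\nu L^{1/\nu}f(x)$.

**Lemma 2.2.** Martingale differences $X_1,\dots,X_n$ in $\mathbb R^d$ satisfy
$$\mathbb E\Big\|\sum_{i\le n}X_i\Big\|^p\le2\sum_{i\le n}\mathbb E\|X_i\|^p,\qquad \mathbb E\max_{k\le n}\Big\|\sum_{i\le k}X_i\Big\|^p\le2q^p\sum_{i\le n}\mathbb E\|X_i\|^p .$$

**Lemma 2.3.** Let $F$ with oracle $\mathsf G^F$ have parameters $(L_F,\Delta_F,\sigma_F)$, and let $\varepsilon,\rho>0$. Then $f(x):=\varepsilon\rho F(x/\rho)$ with oracle $\varepsilon\mathsf G^F_\xi(x/\rho)$ has parameters $(\varepsilon\rho^{-\nu}L_F,\ \varepsilon\rho\Delta_F,\ \varepsilon\sigma_F)$. If $(x_t)$ is a run of Algorithm 1 on $f$, then $(x_t/\rho)$ is a run on $F$ with learning rates $\eta_t\varepsilon/\rho$.

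## 3 Main Results

### 3.1 The loss in a one-step analysis

The proof of (1) applies Lemma 2.1 at every step, so $n$ steps incur a remainder of order $n\eta^{r}$. However, the noise moves the iterate by only about $\eta n^{1/p}$ during those steps. One application of the lemma to the whole window charges the noise only $\eta^rn^{r/p}$, which is smaller when $r<p$.

To use this, take constant $\eta$ and $\beta$, and put
$$z_t:=x_t-\frac{\eta\beta}{1-\beta}m_{t-1},\qquad \zeta_t:=g_t-\nabla f(x_t).$$
For a window length $n$, let $s_j:=1+(j-1)n$ and
$$a_j:=\|\nabla f(z_{s_j})\|,\qquad \Gamma_j:=\max_{s_j\le t<s_{j+1}}\|\nabla f(x_t)\|,\qquad M_j:=\max_{s_j\le t<s_{j+1}}\Big\|\eta\sum_{k=s_j}^t\zeta_k\Big\|.$$

**Lemma 3.1.** Suppose that Assumption 2.1 holds with $L=1$, that $n\ge1/(1-\beta)$, and that $\frac1{4800}\le\eta n\le\frac1{2400}$. Then, for every $J\ge1$ and every sequence of errors $(\zeta_t)$,
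$$\sum_{j=1}^J\big(a_j^2+\Gamma_j^2\big)\le C\Big(\Delta+J+\sum_{j=1}^J\big(a_jM_j+M_j^r\big)\Big).$$

This inequality holds along every path, so it remains usable when $M_j^r$ has no finite expectation.

### 3.2 Upper bound

**Theorem 3.1 (Convergence of Vanilla SGD with Momentum for All $\nu$ and $p$).** Suppose that Assumptions 2.1 and 2.2 hold, and run Algorithm 1 with constant $(\eta,\beta,b)$. Let $\varepsilon>0$ satisfy
$$\eta\le\frac{\varepsilon^{(1-\nu)/\nu}}{4800\,L^{1/\nu}}\min\Big\{1-\beta,\frac bB\Big\}, \tag{2}$$
where $b/B=\infty$ if $\sigma=0$. Then, for every $T\ge1$,
$$\mathcal R_T\le C\bigg(\frac\Delta{\eta T}+\varepsilon^2+\mathbf 1_{\{\nu+1>p\}}\,\frac{L\sigma^r}{b^{r/q}}\,\eta^\nu T^{r/p-1}\bigg). \tag{3}$$
In particular, the choice $\eta=\Delta/(\varepsilon^2T)$ gives $\mathcal R_T\le C\varepsilon^2$ whenever
$$T\ge\frac{4800K}{1-\beta}\qquad\text{and}\qquad bT\ge4800\,B\,(K+K^\theta). \tag{4}$$

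Appendix B.2 contains the proof. To compare with (1), fix $L,\Delta,\sigma,\beta,b$. Since $2/h=1/\nu+1/(p-1)$, condition (2) holds for small $\eta$ with $\varepsilon^2$ of order $\eta^h$. Thus, **when $\nu+1\le p$,**
$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(x_t)\|^2=O\Big(\frac1{\eta T}+\eta^h\Big),$$
which is $O(T^{-h/(h+1)})$ for $\eta=T^{-1/(h+1)}$. We have $h>\nu$ whenever $\nu+1<p$. The untuned choice $\eta=T^{-1/2}$ also improves, from $T^{-\nu/2}$ to $T^{-h/2}$.

**When $\nu+1>p$,** we have $h>p-1$, and $\eta=T^{-1/p}$ gives $\mathcal R_T=O(T^{-(p-1)/p})$.

### 3.3 Lower bound

Following Carmon et al. [2020] and Arjevani et al. [2023], call a method *zero-respecting* if every point it queries or reports is supported on coordinates in which some earlier stochastic gradient was nonzero. When started at $0$, Algorithm 1 and its clipped and normalized variants are of this type.

**Theorem 3.2 (Lower Bound for Arbitrary Schedules).** For each $\nu\in(0,1]$ and $p\in(1,2]$, there are $c,K_0>0$ such that the following statements hold whenever $K\ge K_0$.

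(i) For every schedule with $N\le c\,(K+BK+BK^\theta)$, there is an instance with parameters $(L,\Delta,\sigma)$ on which Algorithm 1 satisfies
$$\mathbb P\Big(\min_{1\le t\le T+1}\|\nabla f(x_t)\|\ge\varepsilon\Big)\ge\frac12 .$$

(ii) There is an instance with parameters $(L,\Delta,\sigma)$ on which any zero-respecting method with at most $c\,(K+BK)$ samples, with probability at least $1/2$, visits only points of gradient norm at least $\varepsilon$.

The proof occupies Appendices B.3–B.5. The main point is the term $BK^\theta$ in (i). Part (ii) supplies the other two terms and serves as the benchmark. Both parts use the following function.

**Lemma 3.2.** There is $C_0\ge1$, depending only on $\nu$, such that for every $D=2^{k+1}-1$ with $k\ge0$, some smooth $P:\mathbb R^D\to[0,\infty)$ has these properties:

- **(a)** $\nabla P$ is $\nu$-Hölder with constant $C_0$, and $\partial_jP\ge0$ for all $j$.
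- **(b)** If $u_i\ge-1$ for all $i$ and $u_D\le1$, then $\partial_jP(u)\ge1$ for some $j$.
- **(c)** If $u_j\le1$, then $\partial_jP(u)\le1$. If in addition $j\ge2$ and $u_{j-1}\le1$, then $\partial_jP(u)=0$.
- **(d)** If $j\ge1$ is an integer and $u_i\le1$ for all indices $i\ge j$, then $P(u)\le C_0j$. In particular, $P\le C_0(D+1)$.

Let $N_{\rm van}(\varepsilon)$ be the least number of samples with which some schedule, on every instance with parameters $(L,\Delta,\sigma)$ in every dimension, visits a point of gradient norm less than $\varepsilon$ with probability at least $2/3$. Define $N_{\rm zr}(\varepsilon)$ in the same way for zero-respecting methods, with $x_1=0$.

**Corollary 3.1 (Exact Sample Complexity).** For $K\ge K_0$, up to constants depending only on $(\nu,p)$,
$$N_{\rm van}(\varepsilon)\asymp K+BK+BK^\theta,\qquad N_{\rm zr}(\varepsilon)\asymp K+BK .$$
In particular, for fixed $L,\Delta,\sigma>0$ and $\varepsilon\to0$,
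$$N_{\rm van}(\varepsilon)=\Theta\Big(\varepsilon^{-\frac p{p-1}-\max\left\{\frac{\nu+1}\nu,\ \frac p{p-1}\right\}}\Big),$$
and $N_{\rm van}/N_{\rm zr}$ stays bounded if and only if $\nu+1\le p$.

**Comparison with Yamada et al. [2026].** On the line $\nu+1=p$, our rate agrees with theirs. Corollary 3.1 shows that this rate is optimal there for zero-respecting methods, so the gap to normalized SGD that they report comes from comparing different smoothness classes. For $\nu+1<p$, a rescaled one-step analysis can also reach $K+BK$ samples by using batches of size about $B$. Theorem 3.1 reaches it with batch size one. Their theorem does not apply when $\nu+1>p$.

**Comparison with Liu [2026] and Fatkhullin et al. [2026].** At $\nu=1$, our upper rate is the one they obtained. The nonconvex lower bounds of Fatkhullin et al. concern SGD without momentum, two values of $\nu$, and restricted learning rates. Theorem 3.2 removes these three restrictions. They also study the dependence on the failure probability, which we keep constant.

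**Analytical framework.** The sequence $z_t$ is standard [Liu et al., 2020]. Time windows are classical in stochastic approximation, and Qiu et al. [2024] used them in the asymptotic analysis of momentum. Chain functions for stationarity are due to Carmon et al. [2020]. Their Hölder constant grows with the dimension when $\nu<1$, which is why Lemma 3.2 uses a recursion over scales. The oracle for part (ii) is that of Arjevani et al. [2023], in the heavy-tailed form of Zhang et al. [2020]. The idea of letting noise raise the objective along extra coordinates of a schedule-dependent instance comes from Drori and Shamir [2020]. Our construction makes this work when momentum spreads each noise impulse over many steps and the gradient pushes back against it.

## 4 Conclusion

Vanilla SGD with momentum has sample complexity $\Theta(K+BK+BK^\theta)$ for all $\nu\in(0,1]$ and $p\in(1,2]$. Constant parameters and batch size one attain it. Normalization improves its order exactly when $\nu+1>p$, and in that range no schedule can substitute for it. Our lower bounds use high-dimensional instances with state-dependent noise. They do not address fixed dimension or finite sums with few components.

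## Appendix A. Proofs of Lemmas in Section 2

**Lemma 2.1.** Integrating $\nabla f$ along the segment from $x$ to $y$ gives the first claim. For the second, move from $x$ a distance $(\|\nabla f(x)\|/L)^{1/\nu}$ against the gradient. The first claim then gives $0\le f(x)-\frac\nu rL^{-1/\nu}\|\nabla f(x)\|^{r/\nu}$. ∎

**Lemma 2.2.** The first bound is the vector form of the inequality of von Bahr and Esseen [1965]. We use
$$\|x+y\|^p\le\|x\|^p+p\|x\|^{p-2}\langle x,y\rangle+2^{2-p}\|y\|^p$$
[Yamada et al., 2026, Lemma 2.2], reading the middle term as $0$ when $x=0$. Take $x=\sum_{i<k}X_i$ and $y=X_k$. The middle term has mean zero, and summing over $k$ proves the first bound. Doob's $L^p$ inequality gives the second. ∎

**Lemma 2.3.** All claims follow by substitution from $\nabla f(x)=\varepsilon\nabla F(x/\rho)$. ∎

## Appendix B. Proofs of Lemmas and Theorems in Section 3

### B.1 Proof of Lemma 3.1

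The definitions give $z_1=x_1$ and $z_{t+1}=x_t-\frac\eta{1-\beta}m_t$. Hence
$$z_{t+1}=z_t-\eta g_t,\qquad x_{t+1}=\beta x_t+(1-\beta)z_{t+1}. \tag{5}$$
Put $\tau:=\eta n$ and
$$Z_j:=\max_{0\le k\le n}\|z_{s_j+k}-z_{s_j}\|,\qquad E_j:=\|x_{s_j}-z_{s_j}\|,\qquad U_j:=E_j+Z_j .$$
Let $|\cdot|_r$ be the $\ell_r$ norm of a sequence indexed by $j\le J$.

*Movement within the windows.* Unrolling the second identity in (5) gives
$$\|x_{s_j+k}-z_{s_j}\|\le\beta^kE_j+Z_j\le U_j\qquad(0\le k\le n).$$
Since $\beta^n\le e^{-1}$, it follows that $E_{j+1}\le E_j/2+2Z_j$. As $E_1=0$, we obtain $|E|_r\le4|Z|_r$, and so $|U|_r\le5|Z|_r$. By Assumption 2.1,
$$\|\nabla f(x_t)-\nabla f(z_{s_j})\|\le U_j^\nu\qquad(s_j\le t<s_{j+1}). \tag{6}$$
The first identity in (5) now gives
$$Z_j\le\tau(a_j+U_j^\nu)+M_j\le\tau(a_j+1+U_j)+M_j.$$
Because $5\tau\le1/2$, we can absorb the term in $U$ and get $|U|_r\le|10\tau a+1+10M|_r$. Using $y^r\le1+y^2$ for $y\ge0$, we conclude that
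$$\sum_jU_j^r\le300\tau^2\sum_ja_j^2+6J+300\sum_jM_j^r. \tag{7}$$

*Descent over a window.* By Lemma 2.1, (5) and (6),
$$\begin{aligned}f(z_{s_{j+1}})-f(z_{s_j})&\le-\tau a_j^2+\tau a_jU_j^\nu+a_jM_j+U_j^r\\&\le-\frac\tau2a_j^2+1+2U_j^r+a_jM_j .\end{aligned}$$
The second step uses Young's inequality and $U_j^{2\nu}\le1+U_j^r$, which holds because $2\nu\le r$. Sum over $j$, insert (7), and use $600\tau^2\le\tau/4$. This yields
$$\frac\tau4\sum_ja_j^2\le\Delta+13J+600\sum_jM_j^r+\sum_ja_jM_j .$$
Finally, (6) gives $\Gamma_j^2\le2a_j^2+2+2U_j^r$. Applying (7) once more and recalling $\tau\ge1/4800$ proves the lemma. ∎

### B.2 Proof of Theorem 3.1

Rescale by Lemma 2.3 with $\rho=(\varepsilon/L)^{1/\nu}$. This preserves (2) and divides every term of (3) by $\varepsilon^2$. We may therefore assume $L=\varepsilon=1$.

Let $n:=\lfloor1/(2400\eta)\rfloor$. By (2),
$$n\ge\frac1{4800\eta}\ge\max\Big\{\frac1{1-\beta},\frac{\sigma^q}b\Big\},$$
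so Lemma 3.1 applies. Take $J:=\lceil T/n\rceil$. For the analysis only, complete the last window with exact gradients, so that $\zeta_t=0$ for $t>T$.

Apply Lemma 2.2 to the individual sample errors in window $j$, conditionally on the past $\mathcal F_j$ before that window. Since $(nb)^{p-1}\ge\sigma^p$,
$$\mathbb E[M_j^p\mid\mathcal F_j]\le2q^p(\eta n)^p\sigma^p(nb)^{1-p}\le C,\qquad \sum_j\mathbb EM_j^p\le CT\eta^p\sigma^pb^{1-p}. \tag{8}$$

For $X\ge0$, write $[X]:=(\mathbb EX^\kappa)^{1/\kappa}$. As $\kappa\in(1/2,1]$,
$$(\mathbb E\sqrt X)^2\le[X]\le\mathbb EX,\qquad [X_1+X_2+X_3]\le3\big([X_1]+[X_2]+[X_3]\big).$$
Let $Q:=[\sum_jM_j^r]$. If $r\le p$, then (8) gives $Q\le CJ$. If $r>p$, then $(\sum_jM_j^r)^{p/r}\le\sum_jM_j^p$, and so $Q\le C(T\eta^p\sigma^pb^{1-p})^{r/p}$.

Let $Y:=\sum_j(a_j^2+\Gamma_j^2)$. Since $a_j$ is $\mathcal F_j$-measurable, (8) implies
$$\mathbb E\sum_ja_jM_j\le C\,\mathbb E\sum_ja_j\le C\sqrt J\,\mathbb E\sqrt Y\le C\sqrt{J[Y]}.$$
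The gradient grows at most linearly, so by induction all iterates and all $a_j$ are integrable. The first inequality above and Lemma 3.1 therefore show that $[Y]<\infty$. Lemma 3.1 also gives
$$[Y]\le C\big(\Delta+J+Q+\sqrt{J[Y]}\big),$$
whence $[Y]\le C(\Delta+J+Q)$.

Treating $J=1$ and $J\ge2$ separately, we have
$$\frac1T\sum_{t\le T}\|\nabla f(x_t)\|^2\le\frac{\min\{n,T\}}T\,Y\le\frac{2Y}J .$$
Together with $1/J\le n/T\le1/(\eta T)$ and the two bounds on $Q$, this proves (3).

Return to the original scale and take $\eta=\Delta/(\varepsilon^2T)$. Condition (2) becomes $K/T\le\frac1{4800}\min\{1-\beta,b/B\}$, which follows from (4). The first term of (3) equals $\varepsilon^2$. The last is at most $\varepsilon^2\big(BK^\theta/(bT)\big)^{r/q}\le\varepsilon^2$. ∎

### B.3 Proof of Lemma 3.2

Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Define
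$$\phi(z):=\int_{-\infty}^z\chi(s+2)\chi(6-s)\,ds.$$
Then $0\le\phi\le8$ and $0\le\phi'\le1$, with $\phi'=1$ on $[-1,5]$.

**Case $\nu=1$.** Take
$$P(u):=\phi(u_1)+\sum_{j=2}^D\chi(u_{j-1}-1)\phi(u_j).$$
Every factor is nonnegative and nondecreasing, and the Hessian is tridiagonal with bounded entries. This gives (a). For (b), use the first $j$ with $u_j\le2$. If $u_j\le1$, then $\partial_jP=\chi(u_{j-1}-1)\phi'(u_j)$, with the first factor omitted for $j=1$. This gives (c). In (d), only the first $j$ summands can be nonzero.

**Case $\nu<1$.** Let
$$R_k:=2^{k/r},\qquad\phi_k(z):=R_k\phi(z/R_k),\qquad V_0:=8,\qquad V_k:=2V_{k-1}+8R_k.$$
Since $r>1$, we have $V_k\le C2^k=CR_k^r$.

We define $P_k$ on $\mathbb R^{D_k}$, where $D_k=2^{k+1}-1$, starting from $P_0:=\phi_0$. For $k\ge1$, write $u=(x,y,z)$ with $x,y\in\mathbb R^{D_{k-1}}$ and $z\in\mathbb R$. Let $\bar x,\bar y$ be the last coordinates of $x,y$. Introduce four gates,
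$$\alpha_1=\chi\Big(\frac{\bar x}{R_{k-1}}-4\Big),\quad\alpha_2=\chi\Big(\frac{\bar y}{R_{k-1}}-4\Big),\quad\gamma_1=\chi\Big(\frac z{R_k}-1\Big),\quad\gamma_2=\chi\Big(\frac z{R_k}-2\Big),$$
and set
$$P_k:=(1-\gamma_2)\big[P_{k-1}(x)+\alpha_1P_{k-1}(y)\big]+2V_{k-1}\gamma_2+\big[1-(1-\alpha_2)(1-\gamma_1)\big]\phi_k(z). \tag{9}$$
Thus two copies of $P_{k-1}$ are traversed in turn, after which $z$ switches both off.

By induction, $0\le P_k\le V_k$. The right side of (9) is nondecreasing in each gate and in each of $P_{k-1}(x)$, $P_{k-1}(y)$ and $\phi_k(z)$. Hence, again by induction, all chain-rule contributions to $\partial_jP_k$ are nonnegative. Also, for every $k\ge0$,
$$P_k=V_k-8R_k+\phi_k(z)\qquad\text{when the last coordinate satisfies }z\ge3R_k. \tag{10}$$
We prove (b)–(d) by induction. The case $k=0$ is immediate each time.

*Property (b).* We prove it under the weaker hypothesis $z\le5R_k$ on the last coordinate. If $z\ge2R_k$, then $\gamma_1=1$ and $\partial_zP_k\ge1$. Otherwise $\gamma_2=0$, and there are three cases.

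- If $\bar x\le5R_{k-1}$, apply the induction hypothesis to $x$.
- If $\bar x>5R_{k-1}$ and $\bar y\le5R_{k-1}$, then $\alpha_1=1$, and we apply it to $y$.
- If both exceed $5R_{k-1}$, then $\alpha_2=1$ and $\partial_zP_k\ge\phi_k'(z)=1$.

*Property (c).* A gate and its derivative vanish when the coordinate it depends on is at most $1$. So, if $u_j\le1$, then $\partial_jP_k$ equals
$$(1-\gamma_2)\,\partial_iP_{k-1}(x),\qquad(1-\gamma_2)\,\alpha_1\,\partial_iP_{k-1}(y),\qquad\text{or}\qquad\alpha_2\phi_k'(z),$$
according as $u_j$ is $x_i$, $y_i$ or $z$. Each of these is at most $1$. Suppose also that $u_{j-1}\le1$. If $u_j$ is $y_1$, then $\alpha_1=0$. If $u_j$ is $z$, then $\alpha_2=0$. The remaining cases follow by induction.

*Property (d).* If $j\le D_{k-1}$, all gates vanish and $P_k=P_{k-1}(x)$. Otherwise $j\ge2^k$, and $P_k\le V_k\le Cj$.

*Hölder continuity.* On the half-space $\{\bar x<4R_{k-1}\}$ we have $\alpha_1=0$. On the half-space $\{\bar x>3R_{k-1}\}$, formula (10) applies to $P_{k-1}(x)$. On each of them we can therefore write
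$$P_k=\lambda P_{k-1}(w)+S,\qquad \nabla P_k=\lambda\nabla[P_{k-1}(w)]+P_{k-1}(w)\nabla\lambda+\nabla S. \tag{11}$$
Here $(\lambda,w)=(1-\gamma_2,\,x)$ on the first half-space and $(\lambda,w)=((1-\gamma_2)\alpha_1,\,y)$ on the second. The function $S$ is a sum of a bounded number of products of gates, each multiplied by $\phi_{k-1}(\bar x)$, by $\phi_k(z)$, or by a constant of size at most $V_k$. Hence
$$0\le\lambda\le1,\qquad\|\nabla^i\lambda\|\le CR_k^{-i},\qquad\|\nabla^iS\|\le CR_k^{r-i}\qquad(i=1,2).$$

Let $G_k:=\sup\|\nabla P_k\|$. By (11), $G_k\le G_{k-1}+CR_k^\nu$. Summing this geometric series gives $G_k\le CR_k^\nu$.

Let $\omega_k(\delta)$ be the supremum of $\|\nabla P_k(u)-\nabla P_k(u')\|$ over $\|u-u'\|\le\delta$. If $\delta<R_{k-1}$, any such pair lies in one of the two half-spaces, and (11) gives
$$\omega_k(\delta)\le\omega_{k-1}(\delta)+C\Big(\frac{G_{k-1}}{R_k}+\frac{V_{k-1}}{R_k^2}+R_k^{\nu-1}\Big)\delta\le\omega_{k-1}(\delta)+CR_k^{\nu-1}\delta .$$

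Let $k_0\ge0$ be the least index with $R_{k_0}>\delta$. If $\delta<1$, then $k_0=0$ and $\omega_0(\delta)\le C\delta\le C\delta^\nu$. If $\delta\ge1$, then $R_{k_0}\le2\delta$, so $\omega_k(\delta)\le2G_k\le C\delta^\nu$ for all $k\le k_0$. In both cases, for $k>k_0$,
$$\omega_k(\delta)\le\omega_{k_0}(\delta)+C\delta\sum_{i>k_0}R_i^{\nu-1}\le C\delta^\nu,$$
because $\nu<1$. Thus $P=P_k$ satisfies (a). ∎

### B.4 The terms $K$ and $BK$

**Proposition B.1.** Let $\mu\ge1$ be an integer and let $s\ge0$. There is an instance with parameters $(C,C\mu,s)$ and $x_1=0$ with the following property. Any zero-respecting method using $N\le\frac\mu2\max\{1,(s/2)^q\}$ samples, with probability at least $1/2$, visits only points of gradient norm at least $1$.

*Proof.* Take $P$ from Lemma 3.2 with $\mu\le D<2\mu$. Let $u_-:=\max\{-u,0\}$ coordinatewise, and define
$$F:=H-P,\qquad H(u):=\int_0^{\|u_-\|}\min\{t,1\}\,dt .$$
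The gradient $\nabla H=-u_-/\max\{1,\|u_-\|\}$ is $1$-Lipschitz and has norm at most $1$. So $\nabla F$ is $\nu$-Hölder with constant $C_0+2$. By (d), $F(0)-\inf F\le2C_0\mu$.

All entries of $\nabla H$ and of $-\nabla P$ are nonpositive, so they cannot cancel. Hence $\|\nabla F(u)\|\ge1$ whenever $u_D=0$. This follows from (b) if all $u_i\ge-1$, and from $\|\nabla H(u)\|=1$ otherwise.

Let $j(u)$ be one plus the largest index in the support of $u$, with $j(0)=1$. By (c), $\nabla F(u)$ vanishes beyond coordinate $j(u)$, and its entry there has absolute value at most $1$.

Let $\pi:=1/\max\{1,(s/2)^q\}$ and $\xi\sim\mathrm{Bernoulli}(\pi)$. The oracle returns $\nabla F(u)$ with coordinate $j(u)$, if it exists, multiplied by $\xi/\pi$. It is unbiased, and it is exact if $\pi=1$. If $\pi<1$, the $p$-th moment of its error is at most $2\pi^{1-p}=2(s/2)^p\le s^p$.

The largest coordinate revealed so far grows by at most one per call, and only when $\xi=1$. By Markov's inequality, it reaches $D$ with probability at most $N\pi/D\le1/2$. ∎

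### B.5 The term $BK^\theta$ and the proof of Theorem 3.2

We let the method descend a chain $-P$ that is too long to finish. Meanwhile, rare noise impulses lift it onto higher and higher plateaus of a second function $A$. The next lemma makes $A-P$ bounded below without changing its gradient where the lifts have outpaced the descent.

**Lemma B.1.** Let $P(u)\ge0$ and $A(v)>0$ have $\nu$-Hölder gradients with constant $C_*$. Then there is a function $F(u,v)$ with $0\le F\le A$ such that
$$\nabla F=(-\nabla P,\nabla A)\qquad\text{wherever }P\le A/2.$$
Its gradient is $\nu$-Hölder with a constant depending only on $(\nu,C_*)$.

*Proof.* Constants in this proof may depend on $C_*$. Put $\psi(t):=(1-t)(1-\chi(2t-1))$ and $F:=A\,\psi(P/A)$. With $t=P/A$,
$$\nabla F=\big(\psi'(t)\nabla P,\ (\psi(t)-t\psi'(t))\nabla A\big).$$
The two scalar coefficients are bounded and Lipschitz on $[0,\infty)$. They equal $-1$ and $1$ for $t\le1/2$, and they vanish for $t\ge1$.

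Consider two points at distance $\delta$, with values $(A,P,t)$ and $(A',P',t')$. If $t,t'\ge1$, both gradients vanish, so assume $t<1$. Then Lemma 2.1 gives $\|\nabla P\|,\|\nabla A\|\le CA^{\nu/r}$ at the first point. The two gradients of $F$ thus differ by at most
$$C\delta^\nu+CA^{\nu/r}\min\{1,|t-t'|\}. \tag{12}$$

Let $c_1\in(0,1]$ be a small constant. If $\delta\ge c_1A^{1/r}$, then (12) is at most $C\delta^\nu$. Otherwise, Lemma 2.1 gives
$$|A-A'|+|P-P'|\le CA^{\nu/r}\delta\le A/2,$$
where the last step fixes $c_1$. Hence $|t-t'|\le(|P-P'|+t|A-A'|)/A'\le CA^{-1/r}\delta$. The second term of (12) is then at most $CA^{(\nu-1)/r}\delta\le C\delta^\nu$. ∎

**Proposition B.2.** There are $\bar\mu,\bar c>0$, depending only on $(\nu,p)$, with the following property. Let $\mu\ge\bar\mu$ be an integer, let $s>0$, and fix a schedule with $N\le\bar c\,s^q\mu^\theta$. Then there is an instance with parameters $(C,C\mu,s)$ on which, with probability at least $1/2$, all iterates of Algorithm 1 have gradient norm at least $1$.

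*Proof.* Started at $0$, Algorithm 1 satisfies
$$x_t=-\sum_{k<t}w_{k,t}\,g_k,\qquad w_{k,t}:=(1-\beta_k)\sum_{l=k}^{t-1}\eta_l\prod_{i=k+1}^l\beta_i>0. \tag{13}$$
The weights $w_{k,t}$ are nondecreasing in $t$.

**Step 1: a noiseless run divides time into blocks.** Take $P$ from Lemma 3.2 with $D\ge T+1$. Let $u_1=0,u_2,\dots,u_{T+1}$ be the run of the schedule on $-P$ with exact gradients.

By (a) and (13), this sequence is coordinatewise nonnegative and nondecreasing. By (c), $u_t$ is supported on its first $t-1$ coordinates. Therefore (b) gives
$$\|\nabla P(u_t)\|\ge1\qquad(t\le T+1). \tag{14}$$
Since $u_{t+1}-u_t\ge w_{t,t+1}\nabla P(u_t)$ coordinatewise, the points $u_t$ are distinct.

Set $t_0:=1$. For $j\ge1$, let $t_j$ be the first $t\le T+1$ with $u_{t,j}>1$, and let $t_j=\infty$ if there is none. By (c) and induction on $t$, we have $\partial_jP(u_t)=0$ for $t<t_{j-1}$ and $u_{t,j}=0$ for $t\le t_{j-1}$. Thus the finite $t_j$ form a strictly increasing initial segment. By (d),
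$$P(u_t)\le C_0j\qquad\text{for }t<t_j. \tag{15}$$

For finite $t_j$, define the *block* $I_j:=\{t_{j-1},\dots,t_j-1\}$ and its sample count $n_j:=\sum_{t\in I_j}b_t$. By (13) and (c),
$$1<u_{t_j,j}=\sum_{k\in I_j}w_{k,t_j}\,\partial_jP(u_k)\le W_j:=\sum_{k\in I_j}w_{k,t_j}. \tag{16}$$

**Step 2: the instance.** For $i\ge0$, let $\mu_i:=2^i\mu$ and $\ell_i:=\mu_i^{1/r}\ge1$. Let $\mathcal I:=\{i\ge0:t_{2\mu_i}<\infty\}$, a finite and possibly empty set. For $i\in\mathcal I$, *phase $i$* is the union of the $\mu_i$ blocks $I_j$ with $\mu_i<j\le2\mu_i$. Different phases are disjoint. For $v\in\mathbb R^{\mathcal I}$, define
$$A(v):=4C_0\mu+\sum_{i\in\mathcal I}8C_0\mu_i\,\chi(|v_i|/\ell_i).$$

The derivative $\partial_iA$ depends only on $v_i$. It vanishes at $v_i=0$ and for $|v_i|\ge\ell_i$. For some $C_1$ depending only on $\nu$, it is bounded by $C_1\ell_i^\nu$ and is $C_1\ell_i^{\nu-1}$-Lipschitz. If $\nu=1$, this shows that $\nabla A$ is $C_1$-Lipschitz. If $\nu<1$, the values of $\nabla A$ at distance $\delta$ differ by at most
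$$C_1\sum_i\min\{2\ell_i^\nu,\ \ell_i^{\nu-1}\delta\}\le C\delta^\nu,$$
since the $\ell_i$ grow geometrically.

Let $F(u,v)$ be given by Lemma B.1. We regard it as a function of $(u,v,y)$ that ignores an additional variable $y\in\mathbb R^{\mathcal I}$. Its Hölder constant is at most $C$, and $F(0)-\inf F\le A(0)=4C_0\mu$.

For a time $t\in I_j$ in phase $i$, put
$$a_t:=\frac{(1+C_1)\,\ell_iW_j\,b_t}{w_{t,t_j}},\qquad\pi_t:=\min\Big\{1,\Big(\frac s{\sqrt2\,a_t}\Big)^p\Big\}.$$
Let $\xi$ be uniform on $[0,1]$, and let $S_t(\xi):=\mathbf 1_{\{\xi<\pi_t/2\}}-\mathbf 1_{\{\xi>1-\pi_t/2\}}$.

The oracle returns $\nabla F(u,v,y)$, with one exception. If $u=u_t$ for a time $t$ in some phase $i$, and $y_i=0$, then it adds $a_tS_t(\xi)$ to both coordinates $v_i$ and $y_i$. Because the $u_t$ are distinct, this rule depends only on the query point and on $\xi$. The error has mean zero, and its $p$-th moment is at most $\pi_t(\sqrt2a_t)^p\le s^p$.

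**Step 3: every phase contains an impulse.** For $t$ in a phase, define the independent integer-valued variables $\Sigma_t:=\sum_{l\le b_t}S_t(\xi_{t,l})$. Let $\mathcal E$ be the event that every phase contains a time with $\Sigma_t\ne0$.

A nonempty sum of independent uniform signs is nonzero with probability at least $1/2$. Hence, for $t\in I_j$ in phase $i$,
$$\mathbb P(\Sigma_t\ne0)\ge\frac{1-(1-\pi_t)^{b_t}}2\ge\frac14\min\Big\{1,\ c\,\frac{s^p}{\ell_i^p}\,b_t\Big(\frac{w_{t,t_j}}{b_tW_j}\Big)^p\Big\}.$$
Jensen's inequality with weights $b_t/n_j$ gives
$$\sum_{t\in I_j}b_t\Big(\frac{w_{t,t_j}}{b_tW_j}\Big)^p\ge n_j^{1-p}.$$
Therefore $\sum_{t\in I_j}\mathbb P(\Sigma_t\ne0)\ge\frac14\min\{1,\,c\,s^p\ell_i^{-p}n_j^{1-p}\}$.

At least half of the blocks of phase $i$ have $n_j\le2N/\mu_i$. Summing over those blocks,
$$\sum_{t\in\text{phase }i}\mathbb P(\Sigma_t\ne0)\ge\frac18\min\big\{\mu_i,\ c\,s^p\mu_i^{p\nu/r}N^{1-p}\big\}\ge\lambda\,2^{ip\nu/r},$$
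where $\lambda:=\frac18\min\{\bar\mu,\ c\,\bar c^{\,1-p}\}$. The last step uses $N^{p-1}\le\bar c^{\,p-1}s^p\mu^{p\nu/r}$ and $p\nu/r\le1$. By independence and a union bound,
$$\mathbb P(\mathcal E^c)\le\sum_{i\ge0}\exp\big(-\lambda2^{ip\nu/r}\big)\le\frac12,$$
once $\bar\mu$ is large enough and $\bar c$ is small enough.

**Step 4: an impulse lifts the iterate permanently.** Work on $\mathcal E$. Consider the auxiliary run on $A(v)-P(u)$ with the same samples and the same noise rule. Its $u$-component is $(u_t)$, and the pairs $(v_i,y_i)$ evolve separately from one another.

Fix $i\in\mathcal I$, and let $t\in I_j$ be the first time in phase $i$ with $\Sigma_t\ne0$. Before step $t$, the pair $(v_i,y_i)$ and its momentum are zero. By (13) and induction, $y_{k,i}=-w_{t,k}a_t\Sigma_t/b_t\ne0$ for every $k>t$. So the pair receives no further noise. Using (13), $|\Sigma_t|\ge1$ and (16), we obtain
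$$|v_{t_j,i}|\ge\frac{w_{t,t_j}a_t}{b_t}-C_1\ell_i^\nu\sum_{k\in I_j}w_{k,t_j}=\big((1+C_1)\ell_i-C_1\ell_i^\nu\big)W_j\ge\ell_i .$$

Let $k\in(t,t_j]$ be the first time with $|v_{k,i}|\ge\ell_i$. By symmetry, suppose that $v_{k,i}\ge\ell_i$. Then $v_{k,i}>v_{k-1,i}$, so the $v_i$-component of $m_{k-1}$ is negative. As long as $v_i\ge\ell_i$, this coordinate has neither gradient nor noise. Its momentum is then only multiplied by nonnegative numbers, so $v_i$ cannot decrease. It therefore stays at least $\ell_i$ for the rest of the run. Since $t_j\le t_{2\mu_i}$, we have shown that
$$A(v_k)\ge8C_0\mu_i\qquad\text{for all }k\ge t_{2\mu_i}. \tag{17}$$

**Step 5: the auxiliary run is the true run.** Fix $t\le T+1$, and let $i\ge0$ be the least index with $t<t_{2\mu_i}$. By (15), $P(u_t)\le2C_0\mu_i$. If $i=0$, then $A(v_t)\ge4C_0\mu_0$ by definition. If $i\ge1$, then $t\ge t_{2\mu_{i-1}}$, so $i-1\in\mathcal I$ and (17) gives $A(v_t)\ge4C_0\mu_i$. In both cases, $P(u_t)\le A(v_t)/2$.

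By Lemma B.1, the gradients of $F$ and of $A-P$ thus agree at every point of the auxiliary run. By induction on $t$, the run on $F$ coincides with the auxiliary run on $\mathcal E$. Along it, (14) gives $\|\nabla F\|\ge\|\nabla P(u_t)\|\ge1$. ∎

**Proof of Theorem 3.2.** Choose $\Lambda\ge1$, depending only on $(\nu,p)$, such that the instances of both propositions have parameters $(\Lambda,\Lambda\mu,s)$. Set
$$s:=\frac\sigma\varepsilon,\qquad\mu:=\big\lfloor K\Lambda^{-r/\nu}\big\rfloor,\qquad\rho:=\Big(\frac{\Lambda\varepsilon}L\Big)^{1/\nu}.$$
If $K_0$ is large enough, then $\mu\ge\max\{1,\bar\mu\}$ and $\mu\ge K\Lambda^{-r/\nu}/2$.

Lemma 2.3 turns either instance into one with parameters $(L,\Delta,\sigma)$, and it multiplies gradient norms by $\varepsilon$. Since $s^q=B$, Proposition B.1 proves (ii).

For (i), the hypothesis implies $N\le2c(K+BK)$ or $N\le2cBK^\theta$. Take $c$ small enough. In the first case, Proposition B.1 applies because Algorithm 1 is zero-respecting. In the second, Proposition B.2 applies to the schedule $(\eta_t\varepsilon/\rho,\beta_t,b_t)$. ∎

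### B.6 Proof of Corollary 3.1

Theorem 3.2 gives both lower bounds.

For the upper bound on $N_{\rm van}$, apply (4) with $b=1$, any $\beta\le0.9$, and $\varepsilon$ replaced by a small constant multiple of itself. With $C(K+BK+BK^\theta)$ samples, we obtain $\frac1T\sum_t\mathbb E\|\nabla f(x_t)\|\le\varepsilon/3$. Markov's inequality then gives success probability at least $2/3$.

For $N_{\rm zr}$, we use the usual argument for normalized SGD [Cutkosky and Mehta, 2020; Hübler et al., 2025]. Let $x_{t+1}=x_t-\rho g_t/\|g_t\|$ with batch size $b$ and the convention $0/0=0$. We have
$$\big\langle\nabla f(x_t),\,g_t/\|g_t\|\big\rangle\ge\|\nabla f(x_t)\|-2\|g_t-\nabla f(x_t)\|.$$
Lemmas 2.1 and 2.2 therefore yield
$$\frac1T\sum_{t\le T}\mathbb E\|\nabla f(x_t)\|\le\frac\Delta{\rho T}+\frac{4\sigma}{b^{1/q}}+L\rho^\nu .$$
The right side is at most $6\varepsilon$ for $\rho=(\varepsilon/L)^{1/\nu}$, $T=\lceil K\rceil$ and $b=\lceil1+B\rceil$. Replacing $\varepsilon$ by $\varepsilon/18$ and applying Markov's inequality gives $N_{\rm zr}\le C(K+BK)$.

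Finally, for $B\ge1$ the ratio $N_{\rm van}/N_{\rm zr}$ has order $1+K^{\theta-1}$. This stays bounded as $\varepsilon\to0$ exactly when $\theta\le1$, that is, when $\nu+1\le p$. ∎
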